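# Stochastic Runge-Kutta Samplers: The Limit of Acceleration by Noise Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated diffusion samplers of Li et al. (2024) and of Wu, Chen and Wei (2024) share one update rule. It is a DDPM step whose single score evaluation is made at a point perturbed by part of the noise about to be injected. The two samplers differ in three scalar noise coefficients per step, and both guarantees need a number of steps proportional to $1/\varepsilon$ for KL error $\varepsilon^2$. We show that the best dependence on $\varepsilon$ this rule permits is $\varepsilon^{-1/2}$, up to logarithmic factors. For every time grid and every choice of coefficients, $\widetilde\Omega(\sqrt{d/\varepsilon})$ steps are necessary, even with exact scores and even in total variation. Conversely, an explicit periodic pattern of long and short steps needs only $\widetilde O(d^{3/2}/\sqrt\varepsilon)$ steps for every bounded target, and it is robust to $\ell_2$ score error. Neither the published coefficients on any grid nor any coefficients on a slowly varying grid can improve on $1/\varepsilon$.

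## 1 Introduction

Diffusion models generate data by reversing a process that gradually turns data into Gaussian noise (Sohl-Dickstein et al., 2015; Ho et al., 2020). Each reverse step calls a large network that estimates a score function, so the number of calls governs the cost of sampling. The cheapest form of acceleration changes only the time grid and the injected noise. This paper studies how much such a change can achieve.

### 1.1 Sampler overview

Let $q_0$ be the target on $\mathbb R^d$. Let $q_t$ be the law of $e^{-t}X+\sqrt{1-e^{-2t}}\,g$ for independent $X\sim q_0$ and $g\sim\mathcal N(0,I_d)$. Fix a grid $0=t_0<\dots<t_K=T-\delta$, and put $\Delta_k=t_{k+1}-t_k$ and $\alpha_k=e^{-2\Delta_k}$. Given estimates $\widehat s(t,\cdot)$ of the scores $s(t,\cdot)=\nabla\log q_{T-t}$, consider

$$
Y_0\sim\mathcal N(0,I_d),\qquad
Y_{k+1}=\frac{Y_k+(1-\alpha_k)\,\widehat s(t_k,Y_k+\zeta_{k,1}g_k)}{\sqrt{\alpha_k}}+\zeta_{k,2}g_k+\zeta_{k,3}g_k', \tag{1}
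$$

where all $g_k,g_k'$ are independent standard Gaussian vectors. The law $p_{\mathsf{output}}$ of $Y_K$ should approximate $q_\delta$.

A **design** is a deterministic choice of $T$, the grid and the real numbers $\zeta_{k,i}$. It may depend on $d$, $K$ and $\delta$, but not on $q_0$.

### 1.2 Accelerating by noise design

DDPM is the case $\zeta_{k,1}=0$. For small steps, Li et al. (2024) take $(\zeta_{k,1},\zeta_{k,2},\zeta_{k,3})\approx\sqrt{\Delta_k}\,(1,1,1)$ and prove a complexity of $\widetilde O(d^3/\varepsilon)$. The stochastic Runge-Kutta method of Wu, Chen and Wei (2024) takes approximately $\sqrt{\Delta_k}\,(\sqrt{2/3},\sqrt{3/2},\sqrt{1/2})$, and improves the bound to $\widetilde O(d^{3/2}/(\varepsilon\delta))$ for small $\varepsilon$.

Both choices come from making an individual step accurate. However, a design has about $4K$ free parameters, and only its output matters. Errors of different steps could conceivably cancel to any order. We determine the order to which they can.

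### 1.3 Our contributions

- **A barrier for every design.** The worst-case total variation error of (1) is $\widetilde\Omega(\min\{1,d/K^2\})$. We assume no consistency, regularity or boundedness of the design.
- **A design that attains the exponent.** An explicit pattern of period 33 has KL error $\widetilde O(d^6/K^4)$ plus the usual mean-square score error. Its dependence on $1/\delta$ is polylogarithmic.
- **Both the grid and the coefficients must change.** The error is $\widetilde\Omega(\min\{1,\sqrt d/K\})$ for the published coefficients on any grid, and for any coefficients on a slowly varying grid.

| Design | Steps for KL error $\varepsilon^2$ | Reference |
|---|---|---|
| DDPM | $\widetilde O(d/\varepsilon)$ | Jain and Zhang (2025); Jiao, Zhou and Li (2025) |
| Accelerated DDPM | $\widetilde O(d^3/\varepsilon)$ | Li et al. (2024) |
| Stochastic Runge-Kutta | $\widetilde O(d^{3/2}/\varepsilon)$ | Wu, Chen and Wei (2024) |
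| Published coefficients, or slowly varying grid | $\widetilde\Omega(\sqrt d/\varepsilon)$ | Theorem 3 |
| Algorithm 1 | $\widetilde O(d^{3/2}/\sqrt\varepsilon)$ | Theorem 2 |
| **Every design** | $\widetilde\Omega(\sqrt d/\sqrt\varepsilon)$ | Theorem 1 |

*Table 1: Complexity of rule (1) for small $\varepsilon$, fixed $\delta$ and exact scores.*

The exponent of $\varepsilon$ is thus settled. Our bounds for the best design still differ by a factor of $d$.

### 1.4 Other related works

**Lower bounds.** The closest result is that of Jiao, Zhou and Li (2025). They prove a KL lower bound of order $d/K^2$ for DDPM on a Gaussian target, for three variance choices and standard grids, and leave arbitrary grids open. For unrestricted algorithms with inexact scores, Xun and Price (2026) prove that $\widetilde\Omega(\sqrt d)$ queries are needed. Chen et al. (2026b) and Wang and Zhang (2026) match this bound and determine its trade-off with score error. These results do not determine the order of rule (1).

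**Other update rules.** Li and Cai (2024) obtain $\widetilde O(d^{5/4}/\sqrt\varepsilon)$, and Jain and Yin (2026) obtain $\widetilde O(d/\sqrt\varepsilon)$, by combining several score evaluations in each update. Rejection sampling gives polylogarithmic dependence on $1/\varepsilon$ (Chen et al., 2026a). Theorem 2 does not improve on these algorithms. Its role is to show that our barrier has the right exponent.

**Earlier ideas that we use.** Leimkuhler and Matthews (2013) cancel the leading stationary bias of Langevin discretization by correlating consecutive noises. Occasional long steps also accelerate gradient descent (Grimmer, 2024; Altschuler and Parrilo, 2023). Our lower bound uses positive weights to turn an order condition into a sum of squared stage errors, a classical device for deterministic Runge-Kutta methods (see Kraaijevanger, 1991). We also use stochastic localization coordinates (Eldan, 2013; Montanari, 2023) and the approximate domination relation of differential privacy (Dwork and Roth, 2014).

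### 1.5 Notation

The letters $c,C$ denote positive absolute constants that may change between occurrences, and $A\lesssim B$ means $A\le CB$. The symbols $\widetilde O$ and $\widetilde\Omega$ hide logarithmic factors. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_r$ for the $L^r$ norm, and $x_\pm=\max\{\pm x,0\}$. A law and its density share one symbol.

## 2 Algorithm: a long-step stochastic Runge-Kutta method

### 2.1 Background: the update rule with additive noise

Put $\lambda_k=e^{-(T-t_k)}$, $\tau_k=\lambda_k^{-2}-1$ and $X_k=Y_k/\lambda_k$. Let $p_\tau=q_0*\mathcal N(0,\tau I_d)$ and $s_\tau=\nabla\log p_\tau$. Then $s_{\tau_k}(x)=\lambda_ks(t_k,\lambda_kx)$, and we rescale the estimates in the same way. Rule (1) becomes

$$
X_{k+1}=X_k+B_k\,\widehat s_{\tau_k}(X_k+U_k)+W_k,\qquad B_k=\tau_k-\tau_{k+1}=\frac{1-\alpha_k}{\lambda_k^2}, \tag{2}
$$

where $U_k=\zeta_{k,1}g_k/\lambda_k$ and $W_k=(\zeta_{k,2}g_k+\zeta_{k,3}g_k')/\lambda_{k+1}$. The desired law of $X_K$ is $p_{\tau_K}$.

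Variances and covariances of isotropic vectors are always given per coordinate. Define the **gain** of a step by

$$
\chi_k=\frac{\operatorname{Cov}(U_k,W_k)-\operatorname{Var}U_k}{B_k}
=\frac{\zeta_{k,1}(\sqrt{\alpha_k}\,\zeta_{k,2}-\zeta_{k,1})}{1-\alpha_k}
\le\frac{\alpha_k\zeta_{k,2}^2}{4(1-\alpha_k)}. \tag{3}
$$

Both accelerated samplers of Section 1.2 have $\zeta_{k,2}^2+\zeta_{k,3}^2=(1-\alpha_k)/\alpha_k$. Hence they have $\chi_k\le1/4$ at every step size.

### 2.2 A block of 33 steps

**Our algorithm.** Each block lowers the noise level from $(1+h)\tau$ to $\tau$. Most of its noise is injected during one long step.

> **Algorithm 1.** Let $K$ be a multiple of 33, and put $L=\log(dK/\delta)$. Set $\tau_0=e^{40L}$ and $\tau_K=e^{2\delta}-1$, and define $h$ by $(1+h)^{K/33}=\tau_0/\tau_K$. Draw $X_0\sim\mathcal N(0,(1+\tau_0)I_d)$.
>
> In each block, from level $(1+h)\tau$ to level $\tau$, put $\upsilon=h\tau/36$ and apply (2) as follows.
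>
> 1. Take 16 steps with $B_k=\upsilon$, $U_k=0$ and $W_k=\frac12\sqrt\upsilon\,g_k'$.
> 2. Take one step with $B_k=4\upsilon$, $U_k=3\sqrt\upsilon\,g_k$ and $W_k=\sqrt\upsilon\,(5g_k+\sqrt3\,g_k')$.
> 3. Take 16 more steps as in item 1.
>
> Return $Y_K=e^{-\delta}X_K$.

This is a design for (1), with $T-t_k=\frac12\log(1+\tau_k)$.

**Rationale behind the construction.** Take $\tau=1$ and number the steps of a block $j=0,\dots,32$. Put $\beta_j=B_j/h$ and $u_j=\sum_{i<j}\beta_i$. Define the accumulated noise by $\sqrt h\,Z_j=\sum_{i<j}W_i+U_j$ for $0\le j\le33$, with $U_{33}=0$. Appendix C.1 shows that a block has weak error $O(h^3)$ if

$$
\operatorname{Var}Z_{33}=1,\qquad
\sum_j\beta_j\operatorname{Var}Z_j=\sum_j\beta_ju_j,\qquad
\sum_j\beta_j\operatorname{Cov}(Z_j,Z_{33})=\frac12. \tag{4}
$$

After clearing powers of 36, these identities read

$$
\tfrac{32}4+25+3=36,\qquad 30+4\cdot13+542=\tfrac{36^2-48}2,\qquad 30+4\cdot19+542=\tfrac{36^2}2,
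$$

so Algorithm 1 satisfies them.

Subtracting the last two conditions in (4) gives $\sum_j\beta_j^2(\frac12-\chi_j)=0$. Steps with gain at most $1/4$ cannot satisfy this. Our long step has gain $3/2$ and cancels the error of the 32 short steps. The short steps retain some independent noise, which gives robustness to score error.

## 3 Theoretical guarantees

Throughout, $\delta\in(0,1/2)$.

**Assumption 1 (bounded support).** The target $q_0$ is supported in $\{x:|x|\le\sqrt d\}$.

**Assumption 2 (score estimation error).** For every $k<K$,

$$
\mathbb E_{Y\sim q_{T-t_k}}|\widehat s(t_k,Y)-s(t_k,Y)|^2\le\varepsilon_{\mathsf{score},k}^2,
\qquad \sup_x|\widehat s_{\tau_k}(x)-s_{\tau_k}(x)|\le\frac{2\sqrt d}{\tau_k}.
$$

Assumption 1 and the uniform bound are those of Wu, Chen and Wei (2024). As they observe, projecting the estimated denoiser onto the ball enforces the uniform bound. We need mean-square accuracy only under the forward marginals.

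**Theorem 1.** For all $d,K\ge1$ and every design, there is a finitely supported target satisfying Assumption 1 on which (1), run with exact scores, has

$$
\mathsf{TV}(q_\delta,p_{\mathsf{output}})\ge\frac{c}{\log^C(2dK)}\min\Big\{1,\frac d{K^2}\Big\}.
$$

**Theorem 2.** Suppose Assumptions 1 and 2 hold and $K\ge Cd^{3/2}L^{9/2}$, where $L=\log(dK/\delta)$. Then Algorithm 1 satisfies

$$
\mathsf{KL}(q_\delta\,\|\,p_{\mathsf{output}})\lesssim\frac{d^6L^{18}}{K^4}+\sum_{k=0}^{K-1}\Delta_k\,\varepsilon_{\mathsf{score},k}^2 .
$$

Pinsker's inequality turns these into bounds for either metric.

**Corollary 1.** Let $K^\star$ be the smallest number of steps with which some design, given exact scores, has KL error at most $\varepsilon^2$ on all targets satisfying Assumption 1. For $\varepsilon\le c\log^{-C}(2d)$,

$$
\widetilde\Omega\big(d^{1/2}\varepsilon^{-1/2}\big)\le K^\star\le\widetilde O\big(d^{3/2}\varepsilon^{-1/2}\big).
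$$

The same bounds hold for total variation error $\varepsilon$.

To state the last result, define the normalized signal-to-noise ratios and their increments:

$$
\gamma_k=\tau_K/\tau_k\in(0,1],\qquad \eta_k=\gamma_{k+1}-\gamma_k.
$$

Call a grid **slowly varying** if $|\eta_k-\eta_{k-1}|\le K^{-1/2}\eta_k$ for $1\le k<K$.

**Theorem 3.** Suppose that $\chi_k\le1/4$ for every $k$, or that the grid is slowly varying. Then Theorem 1 holds with $d/K^2$ replaced by $\sqrt d/K$.

**Remark 1.** By (3), the factor $1/\varepsilon$ in the guarantee of Wu, Chen and Wei (2024) is necessary for their sampler on every grid. In particular, the direct total variation analysis that they propose cannot improve this exponent.

## 4 Analysis

Steps 1–3 prove Theorems 1 and 3, and Steps 4–6 prove Theorem 2. The lemmas are proved in the appendices.

**Step 1: separating the noise from the target.** Write a data point as $\sqrt{\tau_K}\,\theta$, and let

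$$
m_k(x)=\frac{\mathbb E[\theta\, e^{\langle\theta,x\rangle-\gamma_k|\theta|^2/2}]}{\mathbb E[e^{\langle\theta,x\rangle-\gamma_k|\theta|^2/2}]},\qquad
Q_k=\frac{\sqrt{\tau_K}}{\tau_k}(X_k+U_k),
$$

with $U_K=0$. Tweedie's formula gives $\tau_ks_{\tau_k}(X_k+U_k)=\sqrt{\tau_K}\,m_k(Q_k)-X_k-U_k$. With exact scores, (2) therefore becomes

$$
Q_k=Z_k+\sum_{j<k}\eta_jm_j(Q_j),\qquad
Z_k=\frac{\sqrt{\tau_K}}{\tau_0}X_0+\sum_{j<k}\widetilde W_j+\widetilde U_k, \tag{5}
$$

where $\widetilde U_k=\sqrt{\tau_K}\,U_k/\tau_k$ and $\widetilde W_k=\sqrt{\tau_K}\,(W_k-B_kU_k/\tau_k)/\tau_{k+1}$. The Gaussian process $Z$ does not depend on the target. The desired law of $Q_K$ is that of $\theta+g$.

Write

$$
a_k=\operatorname{Var}\widetilde U_k,\quad b_k=\operatorname{Cov}(\widetilde U_k,\widetilde W_k),\quad V_k=\operatorname{Var}\widetilde W_k,\quad S_k=\operatorname{Var}(Z_k-\widetilde U_k).
$$

These numbers satisfy

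$$
S_0,a_k,V_k\ge0,\qquad S_{k+1}=S_k+V_k,\qquad b_k^2\le a_kV_k, \tag{6}
$$

and substitution gives $b_k-a_k=\chi_k\eta_k$. We track the excess variance $\rho_k$ of each query and an aggregate first-order error $\mathcal D$:

$$
\rho_k=S_k+a_k-\gamma_k,\qquad \mathcal D=\frac12\sum_k\eta_k^2-\sum_k\eta_k(b_k-a_k).
$$

**Step 2: deriving necessary conditions from the output law.** Put $\ell=\ell_0+\log(dK)$, where $\ell_0$ is a large absolute constant. Write $A\lessapprox B$ for $A\le\ell^CB$, with $C$ independent of $\ell_0$.

**Lemma 1.** There is an absolute constant $C_1$ with the following property. Suppose $e^{-3\ell}\le\varepsilon\le\ell^{-C_1}$, and suppose a design has total variation error at most $\varepsilon$ on all finitely supported targets satisfying Assumption 1. Then, after replacing $(a_k,b_k)$ by $(0,0)$ on a suitable set of steps,

$$
|S_K-1|+\gamma_0+|\mathcal D|\lessapprox\frac{\varepsilon}{\sqrt d},\qquad
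\sum_k\eta_k|\rho_k|\lessapprox\sqrt{\frac\varepsilon d}.
$$

The replacement preserves (6). It also preserves the inequalities $b_k-a_k\le\eta_k/4$ when they hold.

**Step 3: showing that the conditions conflict.** The next lemma says that $\mathcal D$ can be cancelled only by querying the score at the wrong noise level.

**Lemma 2.** Any numbers satisfying (6) obey

$$
\frac{17}{216}\sum_k\eta_k^2\le\mathcal D+\sum_k\eta_k|\rho_k|+(S_K-1)^2+\gamma_0^2. \tag{7}
$$

On a slowly varying grid they also obey

$$
\frac16\sum_k\eta_k^2\le\mathcal D+K^{-1/2}\sum_k\eta_k|\rho_k|+|S_K-1|+\gamma_0. \tag{8}
$$

Let $\varepsilon^\star$ be the supremum of the error over the targets in Lemma 1. We take $C_1$ large enough that the lemma gives $\gamma_0\le1/4$. If $\varepsilon^\star>\ell^{-C_1}$, both lower bounds hold. Otherwise apply Lemma 1 with $\varepsilon=\max\{\varepsilon^\star,e^{-3\ell}\}$. Cauchy–Schwarz gives $\sum_k\eta_k^2\ge1/(2K)$.

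- For any design, (7) gives $1/K\lessapprox\sqrt{\varepsilon/d}$, so $d/K^2\lessapprox\varepsilon$.
- If all $\chi_k\le1/4$, then $\mathcal D\ge\frac14\sum_k\eta_k^2$, so $\sqrt d/K\lessapprox\varepsilon$.
- On a slowly varying grid, (8) gives $1/K\lessapprox\varepsilon/\sqrt d+\sqrt{\varepsilon/(dK)}$, so again $\sqrt d/K\lessapprox\varepsilon$.

For large $\ell_0$, each conclusion implies $\varepsilon>e^{-3\ell}$, and hence $\varepsilon=\varepsilon^\star$. This proves Theorems 1 and 3.

**Step 4: bounding the error of one block.** The following estimate turns (4) into a bound on densities, with constants independent of the target.

**Lemma 3.** Let $q_0$ have compact support, let $r\ge2$, and suppose $hdr^2\le c$. Run one block with exact scores from the law $p_{(1+h)\tau}$. Let $\Phi_0,\dots,\Phi_{32}$ be the densities of its query points relative to $p_\tau$, and let $\Phi_{33}$ be that of its output. Then

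$$
\max_j\|\Phi_j\|_{L^r(p_\tau)}\le C,\qquad \|\Phi_{33}-1\|_{L^r(p_\tau)}\le C(hdr^2)^3.
$$

**Step 5: combining the blocks and the initialization error.** Write $\mu\preceq_{\mathsf a,\mathsf b}\nu$ if $\mu(A)\le e^{\mathsf a}\nu(A)+\mathsf b$ for every measurable set $A$. Put $p=p_{\tau_K}$, and let $\bar p$ be the law of $X_K$ in Algorithm 1 with exact scores.

**Lemma 4.** Under the conditions of Theorem 2, set $\mathsf a=Cd^3L^9/K^2\le1$ and $\mathsf b=Ce^{-19L}$. Then $p\preceq_{\mathsf a,\mathsf b}\bar p$ and $\mathsf{KL}(p\|\bar p)\lesssim\mathsf a^2$. In the same run, the law $\mu_k$ of the $k$-th query point satisfies $\mu_k\preceq_{C,C\mathsf b}p_{\tau_k}$.

**Step 6: adding the score estimation error.** Let $\widehat p$ be the law of $X_K$ with estimated scores.

**Lemma 5.** Under the conditions of Theorem 2,

$$
\mathsf{KL}(p\|\widehat p)\le2\,\mathsf{KL}(p\|\bar p)+C\sum_k\Delta_k\varepsilon_{\mathsf{score},k}^2+CK^{-4}.
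$$

KL divergence is invariant under rescaling, so Lemmas 4 and 5 prove Theorem 2.

## 5 Discussion

Correlating the query point with the injected noise can double the order of convergence of DDPM, and it cannot do more. The improvement requires errors to cancel between steps of different lengths. This cancellation forces queries away from their nominal noise level, and the square of that displacement appears in the mean of the output.

The optimal dimension factor in Corollary 1 remains open between $d^{1/2}$ and $d^{3/2}$. It would also be useful to find the optimal order when query times and score weights can be chosen independently of each other. We have not optimized constants or logarithmic factors, and we make no claim about Algorithm 1 at practical step counts.

## A Technical lemmas

**Lemma 6.** Suppose $\mathsf{TV}(\mu^{\otimes N},\nu^{\otimes N})\le\varepsilon\le1/2$. For $r\ge2$ and any real function $f$,

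$$
\sqrt N\,|\mathbb E_\mu f-\mathbb E_\nu f|\lesssim\sqrt r\,\varepsilon^{1-1/r}\big(\|f\|_{L^r(\mu)}+\|f\|_{L^r(\nu)}\big).
$$

*Proof.* Couple the two samples so that they agree outside an event $A$ of probability at most $\varepsilon$. Let $F$ and $F'$ be the two values of $N^{-1/2}\sum_if(x_i)$. Since $F=F'$ outside $A$,

$$
(\mathbb EF-\mathbb EF')\,\mathbb P(A^c)=\mathbb E\big[\{(F-\mathbb EF)-(F'-\mathbb EF')\}\mathbf 1_A\big].
$$

Apply Hölder's inequality and the Marcinkiewicz–Zygmund inequality. The latter states that $\|\sum_{i\le N}\xi_i\|_r\lesssim\sqrt{rN}\,\|\xi_1\|_r$ for centered i.i.d. variables. ∎

**Lemma 7.** Let $F$ be holomorphic with $|F|\le A$ on $\{|z|<2\}$, and suppose $|F|\le\epsilon$ on $[0,1]$. Then $|F'(0)|\lesssim\epsilon\log^2(2+A/\epsilon)$.

*Proof.* Let $P$ be the Taylor polynomial of degree $D=\lceil\log_2(2+A/\epsilon)\rceil$. Cauchy's estimates give $|F-P|\le A2^{-D}\le\epsilon$ on $[0,1]$. Markov's polynomial inequality gives $|P'(0)|\le2D^2\max_{[0,1]}|P|\le4D^2\epsilon$. ∎

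## B Proofs for the lower bounds

### B.1 Proof of Lemma 1

**The targets.** Fix an integer $1\le n\le d$, and put

$$
\kappa=n^{-1/2},\qquad \varepsilon_n=\varepsilon\sqrt{n/d}\ge e^{-4\ell}.
$$

For $\pi\in[0,1]$ and $R\in(0,1/2]$, define $\theta\in\mathbb R^n$ as follows. With probability $1-\pi$ it is zero. Otherwise its coordinates are independent, each equal to $R$ with probability $\kappa$ and to zero otherwise.

The target consists of $\lfloor d/n\rfloor$ independent copies of $\theta$, padded with zeros and multiplied by $\sqrt{\tau_K}$. It satisfies Assumption 1 because $\tau_K<4$.

Recursion (5) acts independently on the copies, so from now on we work in $\mathbb R^n$. Lemma 6 with $r=\ell$ shows that

$$
|\mathbb Ef(Q_K)-\mathbb Ef(\theta+g)|\lessapprox\varepsilon_n
\quad\text{whenever}\quad\|f(Q_K)\|_\ell+\|f(\theta+g)\|_\ell\lessapprox1. \tag{9}
$$

Set $E_{k,i}(x)=e^{Rx_i-\gamma_kR^2/2}$ and $\Lambda_k=\prod_{i\le n}(1+\kappa(E_{k,i}-1))$. Then

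$$
m_{k,i}=\frac{\pi\,\partial_i\Lambda_k}{1-\pi+\pi\Lambda_k}
=R\cdot\frac{\pi\Lambda_k}{1-\pi+\pi\Lambda_k}\cdot\frac{\kappa E_{k,i}}{1+\kappa(E_{k,i}-1)}. \tag{10}
$$

In particular, $0\le Q_{k,i}-Z_{k,i}\le R$, and $\Lambda_k$ is increasing in each coordinate. For a set $A$ of steps, write $\eta(A)=\sum_{k\in A}\eta_k$.

**(a) Point masses.** Take $n=1$. For $\pi=0$, the output is $\mathcal N(0,S_K)$ and the desired law is $\mathcal N(0,1)$. Since $\varepsilon$ is small, $S_K\le2$. Thus (9) applies to $f(x)=x$ and $f(x)=x^2$ for all our targets with $n=1$.

The choice $\pi=0$, $f(x)=x^2$ gives $|S_K-1|\lessapprox\varepsilon_1$. The choice $\pi=1$, $R=1/2$, $f(x)=x$ gives $\gamma_0\lessapprox\varepsilon_1$.

**(b) Queries with very large variance.** Let $\mathcal W=\{k:\rho_k>100\ell^2\}$. Take $n=1$, $R=1/2$ and $\pi=\varepsilon_1$.

For $k\in\mathcal W$, we have $Z_k\ge10\ell$ with probability at least $c$. On that event $\pi\Lambda_k(Q_k)\ge1$, so $m_k(Q_k)\ge1/4$. Hence $\mathbb EQ_K\ge c\,\eta(\mathcal W)$, while the desired mean is $\varepsilon_1/2$. By (9),

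$$
\eta(\mathcal W)\lessapprox\varepsilon_1. \tag{11}
$$

For large $C_1$, this also gives $\eta(\mathcal W)\le d^{-1/2}$.

**(c) Queries with moderately large variance.** Return to general $n$, and fix $R\le\ell^{-5}$. There is an event $\mathcal E$, defined in terms of $Z$ and not depending on $\pi$, with $\mathbb P(\mathcal E^c)\le e^{-\ell^3}$, on which

$$
\|Z_k\|_\infty\le\ell^3,\qquad
\log\Lambda_k(Z_k)=\sqrt n\,(e^{R^2\rho_k/2}-1)+O(1)\qquad(k\notin\mathcal W). \tag{12}
$$

The first assertion follows from Gaussian tails, since $\operatorname{Var}Z_k\le101\ell^2$. It implies $|E_{k,i}-1|\lesssim\ell^{-2}$, and so $\log\Lambda_k=\kappa\sum_i(E_{k,i}-1)+O(1)$.

For the second assertion, note that $\mathbb EE_{k,i}(Z_k)=e^{R^2\rho_k/2}$. Clipping $Z_{k,i}$ at $\pm\ell^3$ changes this mean by at most $Ce^{-c\ell^4}$. By Hoeffding's inequality, the clipped version of $\kappa\sum_iE_{k,i}$ is within 1 of its mean with probability at least $1-2e^{-c\ell^4}$. A union bound proves (12).

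On $\mathcal E$, for $k\notin\mathcal W$, the last factor of (10) at $Q_k$ lies in $[\kappa/4,4\kappa]$. Consequently, on $\mathcal E$,

$$
\|Q_k-Z_k\|_\infty\le4R\kappa+R\,\eta(\mathcal W)\le\kappa\qquad(0\le k\le K). \tag{13}
$$

Take $f(x)=\kappa\sum_ix_i$. The difference $f(Q_K)-f(Z_K)$ lies in $[0,1]$ on $\mathcal E$, and always in $[0,\sqrt n]$. Thus $\|f(Q_K)\|_\ell\lessapprox1$. Hoeffding's inequality gives the same bound for $f(\theta+g)$, whose mean is $\pi R$. Hence (9) applies to $f$.

Let $\mathcal W_n=\{k\notin\mathcal W:\sqrt n\rho_k>\ell^{12}\}$, and choose $R=\ell^{-5}$ and $\pi=\varepsilon_n$. For $k\in\mathcal W_n$, (12) gives $\pi\Lambda_k(Q_k)\ge1$ on $\mathcal E$. Thus $m_{k,i}(Q_k)\ge R\kappa/8$ there, and $\mathbb Ef(Q_K)\ge cR\,\eta(\mathcal W_n)$. By (9),

$$
\eta(\mathcal W_n)\lessapprox\varepsilon_n. \tag{14}
$$

**(d) Differentiating in the mixture weight.** Let $\mathcal G$ be the set of steps outside $\mathcal W\cup\mathcal W_n$. Put $u_0=\ell^{-12}$, and take $R^2=2u$ with $u\in\{u_0,2u_0\}$. By (12), $\Lambda_k(Z_k)\le C$ on $\mathcal E$ for $k\in\mathcal G$.

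Consider a complex shift $y\in\mathbb C^n$ with $\|y\|_\infty\le2\kappa$. It multiplies each factor of $\Lambda_k$ by $1+O(\kappa^2)$, so $|\Lambda_k(Z_k+y)|\le C$. Hence there is an absolute $\pi_0\in(0,1/2)$ such that, on $\mathcal E$, the map $(\pi,y)\mapsto m_k(Z_k+y)$ is holomorphic for $|\pi|\le2\pi_0$ and $\|y\|_\infty\le2\kappa$, with supremum norm at most $\kappa$. By Cauchy's estimate, it is 1-Lipschitz in $y$ on $\{\|y\|_\infty\le\kappa\}$.

On $\mathcal E$, define the recursion that keeps only the steps in $\mathcal G$:

$$
\widetilde Q_k=Z_k+\sum_{j<k,\ j\in\mathcal G}\eta_jm_j(\widetilde Q_j).
$$

By induction, $\widetilde Q_k$ is holomorphic in $\pi$ and $\|\widetilde Q_k-Z_k\|_\infty\le\kappa$. For real $\pi\in[0,\pi_0]$, the bound (13) and the discrete Gronwall inequality give

$$
\|Q_K-\widetilde Q_K\|_\infty\le e\big(\eta(\mathcal W)+\kappa\,\eta(\mathcal W_n)\big)\lessapprox\kappa\varepsilon_n,
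$$

where we used $\varepsilon_1=\kappa\varepsilon_n$.

It follows that $F(\pi)=\mathbb E[f(\widetilde Q_K)\mathbf 1_{\mathcal E}]-\pi R$ is holomorphic and bounded by $C$ on $|\pi|<2\pi_0$. By (9), $|F|\lessapprox\varepsilon_n$ on $[0,\pi_0]$. Lemma 7 yields $|F'(0)|\lessapprox\varepsilon_n$.

Every $m_k$ vanishes at $\pi=0$, so

$$
F'(0)=\sum_{k\in\mathcal G}\eta_k\,\mathbb E\Big[\kappa\sum_i\partial_i\Lambda_k(Z_k)\,\mathbf 1_{\mathcal E}\Big]-R.
$$

For $k\in\mathcal G$, we have $0\le\partial_i\Lambda_k\le\Lambda_k$ and

$$
\mathbb E\Lambda_k(Z_k)^2\le\big(1+2\kappa(e^{u\rho_k}-1)+C\kappa^2\big)^n\le C.
$$

Removing the indicator therefore costs at most $C\sqrt n\,e^{-\ell^3/2}$. Without the indicator, the expectation equals

$$
Re^{u\rho_k}\big(1+\kappa(e^{u\rho_k}-1)\big)^{n-1}=R\,\mathbb Ee^{u\rho_kN},\qquad N\sim1+\mathrm{Binomial}(n-1,\kappa).
$$

We conclude that

$$
\Big|\sum_{k\in\mathcal G}\eta_k\,\mathbb Ee^{u\rho_kN}-1\Big|\lessapprox\varepsilon_n\qquad(u=0,\ u_0,\ 2u_0). \tag{15}
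$$

The case $u=0$ follows from part (a), (11) and (14).

**(e) A sum of squares.** Taking the second difference of (15) in $u$ gives

$$
\sum_{k\in\mathcal G}\eta_k\,\mathbb E(e^{u_0\rho_kN}-1)^2\lessapprox\varepsilon_n. \tag{16}
$$

We have $\mathbb EN\ge\sqrt n$ and $\mathbb EN^2\le2(\mathbb EN)^2$. The Paley–Zygmund inequality gives $\mathbb P(N\ge\sqrt n/2)\ge1/8$. Since $(e^x-1)^2\ge c\min\{1,x^2\}$, it follows from (11), (14) and (16) that

$$
\sum_k\eta_k\min\{1,n\rho_k^2\}\lessapprox\varepsilon_n\qquad(1\le n\le d). \tag{17}
$$

Now take $n=1$, so that $N=1$ and $\mathcal G=\mathcal W^c$. On $\mathcal G$ we have $|u_0\rho_k|\le1$. Equations (15) and (16) therefore give

$$
\sum_{\mathcal G}\eta_k\rho_k^2+\Big|\sum_{\mathcal G}\eta_k\rho_k\Big|\lessapprox\varepsilon_1. \tag{18}
$$

Repeat part (d) with $f(x)=x^2$, whose desired mean is $1+\pi R^2$. The comparison with $\widetilde Q_K$ still holds, because $|Q_K+\widetilde Q_K|\le2|Z_K|+2$. Put $c_k=\operatorname{Cov}(Z_k,Z_K)=S_k+b_k$. Gaussian integration gives $\mathbb E[2Z_K\Lambda_k'(Z_k)]=2R^2c_ke^{u\rho_k}$, and hence

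$$
\Big|\sum_{\mathcal G}\eta_kc_ke^{u\rho_k}-\frac12\Big|\lessapprox\varepsilon_1\qquad(u=u_0,\ 2u_0).
$$

On $\mathcal G$ we have $|c_k|\lesssim\ell$. The identity $1=2e^x-e^{2x}+(e^x-1)^2$ and (16) now give

$$
\Big|\sum_{\mathcal G}\eta_kc_k-\frac12\Big|\lessapprox\varepsilon_1. \tag{19}
$$

**(f) Conclusion.** Replace $(a_k,b_k)$ by $(0,0)$ on $\mathcal W$. Then $|\rho_k|$ and $|c_k|$ are at most 2 there. By (11), the bounds (17)–(19) hold with sums over all steps.

Since $2\sum_k\eta_k\gamma_k=1-\gamma_0^2-\sum_k\eta_k^2$, we have

$$
\mathcal D=\frac{1-\gamma_0^2}2-\sum_k\eta_kc_k+\sum_k\eta_k\rho_k.
$$

Thus $|\mathcal D|\lessapprox\varepsilon_1$.

Finally, let $n_*$ be the largest power of 4 not exceeding $d$. Split $\sum_k\eta_k|\rho_k|$ according to the size of $|\rho_k|$.

- The range $|\rho_k|\le n_*^{-1/2}$ contributes $\lessapprox\sqrt{\varepsilon/d}$, by (17) and Cauchy–Schwarz.
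- For each $n=4^j\le n_*$, the range $n^{-1/2}<|\rho_k|\le2n^{-1/2}$ contributes $\lessapprox\varepsilon_n/\sqrt n=\varepsilon_1$, by (17). There are at most $\ell$ such ranges.
- The range $|\rho_k|>2$ contributes $\lessapprox\varepsilon_1$, by (18).

Since $\varepsilon_1\le\sqrt{\varepsilon/d}$, the lemma follows. ∎

### B.2 Proof of Lemma 2

By (6), $b_k\le\sqrt{a_kV_k}\le\frac34a_k+\frac13V_k$. Therefore

$$
\mathcal D\ge\frac12\sum_k\eta_k^2-\frac13\sum_k\eta_kV_k+\frac14\sum_k\eta_ka_k. \tag{20}
$$

Put $x_k=S_k-\gamma_k$. For $k<K$ we have $x_k=\rho_k-a_k$ and $x_{k+1}=x_k-\eta_k+V_k$. Also $x_0\ge-\gamma_0$ and $x_K=S_K-1$.

Let $\varphi(x)=x_-+3x_+$. Its integral over any interval of length $V$ is at least $\frac38V^2$. Telescoping gives

$$
\frac38\sum_kV_k^2\le\sum_k\int_{x_k-\eta_k}^{x_{k+1}}\varphi
=\sum_k\int_{x_k-\eta_k}^{x_k}\varphi+\int_{x_0}^{x_K}\varphi.
$$

For $t\ge0$, we have $\varphi(x_k-t)\le a_k+t+3|\rho_k|$. Hence

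$$
\frac38\sum_kV_k^2\le\sum_k\eta_ka_k+\frac12\sum_k\eta_k^2+3\sum_k\eta_k|\rho_k|+\frac32x_K^2+\frac12\gamma_0^2.
$$

Insert the resulting lower bound on $\sum_k\eta_ka_k$ into (20), and use $\frac13\eta V-\frac3{32}V^2\le\frac8{27}\eta^2$. Since $\frac12-\frac18-\frac8{27}=\frac{17}{216}$, this proves (7).

On a slowly varying grid, summation by parts gives

$$
\begin{aligned}
\sum_k\eta_k(V_k-\eta_k)&=\eta_{K-1}x_K-\eta_0x_0+\sum_{k=1}^{K-1}(\eta_{k-1}-\eta_k)x_k\\
&\le|x_K|+\gamma_0+K^{-1/2}\sum_{k=1}^{K-1}\eta_k(a_k+|\rho_k|).
\end{aligned}
$$

The last sum is empty for $K=1$, and $K^{-1/2}/3\le1/4$ for $K\ge2$. Substitution into (20) proves (8). ∎

## C Proofs for the upper bound

### C.1 Proof of Lemma 3

Rescale so that $\tau=1$. Use $\beta_j,u_j,Z_j$ from Section 2.2, and put $w=\sqrt h$ and $\sigma_j=1+(1-u_j)w^2$. The query points $Q_0,\dots,Q_{32}$ and the output $Q_{33}$ satisfy

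$$
Q_0\sim p_{\sigma_0},\qquad Q_j=Q_0+wZ_j+w^2\sum_{i<j}\beta_is_{\sigma_i}(Q_i). \tag{21}
$$

**(a) The weak expansion.** We first show that for each fixed $\omega\in\mathbb R^d$,

$$
\mathbb Ee^{\mathrm i\langle\omega,Q_{33}\rangle}=\int e^{\mathrm i\langle\omega,y\rangle}p_1(y)\,dy+O(w^6)\qquad(w\to0). \tag{22}
$$

In this part only, constants may depend on $q_0$, $d$ and $\omega$. Compact support implies that all derivatives of $s_\sigma(x)$ grow at most polynomially in $x$, uniformly for $\sigma\in[1,2]$. The Taylor remainders below are therefore integrable.

Condition on $Q_0=x$, and evaluate $s$, $H=\nabla s$ and their derivatives at $(\sigma_0,x)$. Then

$$
Q_{33}-x=wZ_{33}+w^2s+w^3H\sum_j\beta_jZ_j+w^4R_4+w^5R_5+O(w^6),
$$

where $R_5$ is an odd polynomial in $Z$ and

$$
R_4=\sum_j\beta_j\Big(u_j(Hs-\partial_\sigma s)+\frac12\nabla^2s[Z_j,Z_j]\Big).
$$

The heat equation gives $\partial_\sigma s=\frac12\Delta s+Hs$. By (4),

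$$
\mathbb ER_4=\frac12\sum_j\beta_j(\operatorname{Var}Z_j-u_j)\,\Delta s=0.
$$

Gaussian integration by parts, symmetry of $Z$ and the other two conditions in (4) now give

$$
\mathbb E\big[e^{\mathrm i\langle\omega,Q_{33}-x\rangle}\mid Q_0=x\big]
=e^{\mathrm ih\langle\omega,s\rangle-h|\omega|^2/2}\Big(1-\frac{h^2}2\omega^\top H\omega\Big)+O(h^3).
$$

For comparison, write $Q_0=X'+wg$ with $X'\sim p_1$. Completing the square gives

$$
\mathbb E\big[e^{\mathrm i\langle\omega,X'-x\rangle}\mid Q_0=x\big]=e^{-h|\omega|^2/2}\,\frac{p_{\sigma_0}(x+\mathrm ih\omega)}{p_{\sigma_0}(x)}.
$$

This has the same expansion, which proves (22).

**(b) A formula for the densities.** The vector $(Z_1,\dots,Z_{33})$ has covariance $\Sigma\otimes I_d$ for a fixed matrix $\Sigma$. This matrix is invertible because every step adds independent noise through $g_k'$. Let $\langle\cdot,\cdot\rangle_*$ be the inner product defined by $\Sigma^{-1}\otimes I_d$.

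Fix $l\in\{0,\dots,33\}$. Let $z$ have the law of $Z$, with $z_0=0$, and define

$$
x_j=y+w(z_j-z_l),\qquad D_j=\sum_{i<j}\beta_is_{\sigma_i}(x_i).
$$

For fixed $Q_0$, the map $Z\mapsto((Q_j-Q_0)/w)_j$ in (21) is triangular with unit Jacobian. Changing variables gives $\Phi_l(y)=\mathbb E_ze^{\Psi}$, where

$$
\Psi=\log\frac{p_{\sigma_0}(x_0)}{p_1(y)}+w\langle z,D\rangle_*-\frac{w^2}2\langle D,D\rangle_*. \tag{23}
$$

From now on, $y\sim p_1$ is independent of $z$.

**(c) A posterior moment bound.** Let $\mathbb E_j$ average over $\theta'$ with law proportional to $e^{\psi_j}q_0(d\theta')$, where

$$
G_j=x_j-\theta',\qquad \psi_j=-\frac{|G_j|^2}{2\sigma_j}-\frac d2\log\sigma_j.
$$

Then $s_{\sigma_j}(x_j)=-\mathbb E_jG_j/\sigma_j$. Put

$$
N_j=1+\frac{|G_j|^2+\sum_i|z_i|^2}d+\frac{\sum_i|\langle z_i,G_j\rangle|}{\sqrt d}.
$$

We claim that, for $w^2d\le c$,

$$
\mathbb E\,\mathbb E_je^{cN_j}\le C. \tag{24}
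$$

Write $y=\theta+g$ with $\theta\sim q_0$. Then $x_j=\theta+\xi$, where $\xi=g+w(z_j-z_l)$ has variance $\sigma'=1+O(w^2)$.

If $\xi$ had variance $\sigma_j$, the pair $(\theta',x_j)$ would have the law of $(\theta,x_j)$. In that case $G_j$ would be $\mathcal N(0,\sigma_jI_d)$. The likelihood ratio between the two laws of $\xi$ has second moment

$$
\big(1-(\sigma'/\sigma_j-1)^2\big)^{-d/2}\le C.
$$

Cauchy–Schwarz therefore gives $\mathbb E\,\mathbb E_je^{c|G_j|^2/d}\le C$.

Gaussian regression gives $z_i=\kappa_i\xi+z_i^\perp$, where $|\kappa_i|\lesssim w$. The isotropic vector $z_i^\perp$ has bounded variance and is independent of $(\theta,\xi,\theta')$. Thus $\langle z_i^\perp,G_j\rangle=|G_j|\nu_i$ for a centered Gaussian scalar $\nu_i$ of bounded variance. Since $w\sqrt d\le1$,

$$
N_j\lesssim1+\frac{|G_j|^2+|\xi|^2+\sum_i|z_i|^2}d+\sum_i\nu_i^2.
$$

Hölder's inequality proves (24).

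**(d) The uniform remainder.** Jensen's inequality gives

$$
\log\frac{p_{\sigma_0}(x_0)}{p_1(y)}\le\mathbb E_0\Big[\psi_0+\frac12|G_0+wz_l|^2\Big]\lesssim w\sqrt d\;\mathbb E_0N_0.
$$

The last term of (23) is nonpositive, so $\Psi\le Cw\sqrt d\sum_j\mathbb E_jN_j$. Since $rw\sqrt d$ is small, (24) implies $\|e^\Psi\|_{2r}\le C$. This proves the first claim of the lemma.

Put $A=\sqrt d\,\max_j(\mathbb E_jN_j^7)^{1/7}$. By (24), $\|A\|_{r'}\lesssim r'\sqrt d$ for all $r'\ge1$. Differentiate in $w$ with $y,z,\theta'$ fixed. For $1\le n\le6$, we have $|\partial_w^n\psi_j|\lesssim(\sqrt dN_j)^n$. For $0\le n\le6$,

$$
|\partial_w^n(G_j/\sigma_j)|+|\partial_w^n\langle z_i,G_j/\sigma_j\rangle|\lesssim(\sqrt dN_j)^{n+1}.
$$

Repeatedly apply the identity $\partial_w\mathbb E_jF=\mathbb E_j\partial_wF+\operatorname{Cov}_j(F,\partial_w\psi_j)$, and then Hölder's inequality. The $n$-th derivatives of $s_{\sigma_j}(x_j)$ and $\langle z_i,s_{\sigma_j}(x_j)\rangle$ are bounded by $CA^{n+1}$. For $n\ge1$, that of $\log p_{\sigma_0}(x_0)$ is bounded by $CA^n$. Hence

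$$
|\partial_w^n\Psi|\lesssim A^n(1+wA)^2,\qquad \|\partial_w^ne^\Psi\|_r\lesssim(r\sqrt d)^n\qquad(1\le n\le6).
$$

These bounds also hold at every smaller value of $w$. Since $\Psi=0$ at $w=0$, Taylor's formula gives

$$
\Phi_{33}=1+\sum_{n=1}^5w^nf_n+\mathrm{Rem},\qquad \|\mathrm{Rem}\|_{L^r(p_1)}\lesssim(wr\sqrt d)^6,
$$

where $f_n\in L^r(p_1)$ does not depend on $w$. By (22), each $f_np_1$ has zero Fourier transform. Thus every $f_n$ vanishes, which proves the second claim. ∎

### C.2 Proof of Lemma 4

The relation $\mu\preceq_{\mathsf a,\mathsf b}\nu$ is equivalent to $\int(\mu-e^{\mathsf a}\nu)_+\le\mathsf b$, so Markov kernels preserve it. Composing relations with parameters $(\mathsf a,\mathsf b)$ and $(\mathsf a',\mathsf b')$ gives parameters $(\mathsf a+\mathsf a',\mathsf b+e^{\mathsf a}\mathsf b')$.

Take $r=40L$. Since $h\asymp L/K$, Lemma 3 applies. By Markov's inequality, $|\Phi_{33}-1|\le C(hdr^2)^3\le1/2$ outside a set of $p_\tau$-measure at most $e^{-r}$. By Cauchy–Schwarz, the block output gives that set mass at most $Ce^{-r/2}$. The block output and $p_\tau$ therefore dominate each other with parameters $(C(hdr^2)^3,Ce^{-r/2})$.

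Convexity of KL divergence gives $\mathsf{KL}(p_{\tau_0}\|\mathcal N(0,(1+\tau_0)I_d))\le d/\tau_0$. The initial total variation error is thus at most $\sqrt d\,e^{-r/2}$. Composing the bounds shows that, at every block boundary, the law of $X_k$ and $p_{\tau_k}$ dominate each other with parameters $(\mathsf a,\mathsf b)$.

In the same way, $\|\Phi_j\|_r\le C$ shows that the query laws of an exactly initialized block are dominated by $p_\tau$ with parameters $(C,Ce^{-r/2})$. Within that block, $p_\tau\le(1+h)^{d/2}p_{\tau_k}\le Cp_{\tau_k}$ pointwise. Composition proves the claim about $\mu_k$.

It remains to bound the KL divergence. Write

$$
\mathsf{KL}(p\|\bar p)=\int p\Big(\frac{\bar p}p-1-\log\frac{\bar p}p\Big).
$$

The region $|\log(p/\bar p)|\le2\mathsf a$ contributes $O(\mathsf a^2)$. Let $A_1=\{p>e^{2\mathsf a}\bar p\}$ and $A_2=\{\bar p>e^{2\mathsf a}p\}$. Mutual domination gives

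$$
p(A_1)+\bar p(A_2)\lesssim\mathsf b/\mathsf a\lesssim e^{-17L}.
$$

The contribution of $A_2$ is at most $\bar p(A_2)$.

For $A_1$, write the last step as $X_K=X'+W$. The independent Gaussian $W$ has variance $\varsigma^2=h\tau_K/144\gtrsim\delta/K$. Since $p\preceq_{\mathsf a,\mathsf b}\bar p$, we have $|X_K|\le C\sqrt d$ with probability at least $0.3$. Enlarging $C$, we get $|X'|\le C\sqrt d$ with probability at least $0.2$. Thus

$$
\bar p(y)\ge0.2\,(2\pi\varsigma^2)^{-d/2}e^{-(|y|+C\sqrt d)^2/(2\varsigma^2)},\qquad p(y)\le(2\pi\varsigma^2)^{-d/2}.
$$

It follows that $\|(\log(p/\bar p))_+\|_{L^2(p)}\lesssim dK/\delta=e^L$. By Cauchy–Schwarz, $A_1$ contributes at most $Ce^{-7L}$. Both exceptional contributions are $O(K^{-4})$, and hence $O(\mathsf a^2)$. ∎

### C.3 Proof of Lemma 5

Let $\bar{\mathbb P}$ and $\widehat{\mathbb P}$ be the laws of $(X_0,g_0,X_1,g_1,\dots,X_K)$ with exact and estimated scores, respectively. Put $e_k=(\widehat s_{\tau_k}-s_{\tau_k})(X_k+U_k)$.

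Given the past and $g_k$, the two laws of $X_{k+1}$ are Gaussian. They have the same variance $\varsigma_k^2\ge B_k/4$, and their means differ by $B_ke_k$. Consequently, under $\bar{\mathbb P}$,

$$
\log\frac{d\bar{\mathbb P}}{d\widehat{\mathbb P}}=M+\frac{\mathcal V}2,\qquad
M=-\sum_k\frac{B_k}{\varsigma_k}\langle e_k,g_k'\rangle,\qquad
\mathcal V=\sum_k\frac{B_k^2|e_k|^2}{\varsigma_k^2}\le4\sum_kB_k|e_k|^2.
$$

Successive conditioning gives $\mathbb E_{\bar{\mathbb P}}e^{M-\mathcal V/2}=1$.

Define $d\mathbb Q=(p/\bar p)(X_K)\,d\bar{\mathbb P}$. Its last marginal is $p$, and $\mathsf{KL}(\mathbb Q\|\bar{\mathbb P})=\mathsf{KL}(p\|\bar p)$. The Donsker–Varadhan inequality states that $\mathbb E_{\mathbb Q}F\le\mathsf{KL}(\mathbb Q\|\bar{\mathbb P})+\log\mathbb E_{\bar{\mathbb P}}e^F$. Together with data processing, it gives

$$
\begin{aligned}
\mathsf{KL}(p\|\widehat p)\le\mathsf{KL}(\mathbb Q\|\widehat{\mathbb P})
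&=\mathsf{KL}(p\|\bar p)+\mathbb E_{\mathbb Q}[M-\mathcal V/2]+\mathbb E_{\mathbb Q}\mathcal V\\
&\le2\,\mathsf{KL}(p\|\bar p)+\mathbb E_{\mathbb Q}\mathcal V.
\end{aligned}
$$

Lemma 4 implies $\mathbb Q\preceq_{\mathsf a,\mathsf b}\bar{\mathbb P}$. Hence the law of the $k$-th query point under $\mathbb Q$ is dominated by $p_{\tau_k}$ with parameters $(C,C\mathsf b)$. By Assumption 2,

$$
\mathbb E_{\mathbb Q}|e_k|^2\lesssim\lambda_k^2\varepsilon_{\mathsf{score},k}^2+\mathsf b\,d/\tau_k^2.
$$

Finally, $B_k\lambda_k^2=1-\alpha_k\le2\Delta_k$ and $\sum_kB_k/\tau_k^2\le1/\tau_K$. Since $\mathsf b\,d/\tau_K\lesssim K^{-4}$, summing over $k$ completes the proof. ∎

## References

- J. Altschuler and P. Parrilo (2023). Acceleration by stepsize hedging I: Multi-step descent and the silver stepsize schedule. arXiv:2309.07879.
- F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin (2026a). High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.
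- F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang and M. S. Zhang (2026b). Settling the query complexity of diffusion model sampling. arXiv:2612.31494.
- C. Dwork and A. Roth (2014). *The Algorithmic Foundations of Differential Privacy.*
- R. Eldan (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis* 23.
- B. Grimmer (2024). Provably faster gradient descent via long steps. *SIAM Journal on Optimization* 34.
- J. Ho, A. Jain and P. Abbeel (2020). Denoising diffusion probabilistic models. *NeurIPS.*
- N. Jain and Z. Yin (2026). Second order diffusion sampling with linear dimension dependence under minimal assumptions. arXiv:2612.41754.
- N. Jain and T. Zhang (2025). A sharp KL-convergence analysis for diffusion models under minimal assumptions. Preprint.
- Y. Jiao, Y. Zhou and G. Li (2025). Optimal convergence analysis of DDPM for general distributions. arXiv:2510.27562.
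- J. F. B. M. Kraaijevanger (1991). Contractivity of Runge-Kutta methods. *BIT* 31.
- B. Leimkuhler and C. Matthews (2013). Rational construction of stochastic numerical methods for molecular sampling. *Applied Mathematics Research eXpress.*
- G. Li and C. Cai (2024). Provable acceleration for diffusion models under minimal assumptions. arXiv:2410.23285.
- G. Li, Y. Huang, T. Efimov, Y. Wei, Y. Chi and Y. Chen (2024). Accelerating convergence of score-based diffusion models, provably. arXiv:2403.03852.
- A. Montanari (2023). Sampling, diffusions, and stochastic localization. arXiv:2305.10690.
- J. Sohl-Dickstein, E. Weiss, N. Maheswaranathan and S. Ganguli (2015). Deep unsupervised learning using nonequilibrium thermodynamics. *ICML.*
- S. Wang and X. Zhang (2026). Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482.
- Y. Wu, Y. Chen and Y. Wei (2024). Stochastic Runge-Kutta methods: Provable acceleration of diffusion models. arXiv:2410.04760.
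- Z. Xun and E. Price (2026). Query lower bounds for diffusion sampling. arXiv:2604.10857.
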